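# The Alternating Direction Method of Multipliers with Few Changes of the Penalty Parameter: Tight Worst-case Rates for One Smooth Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** For minimizing $f(x)+g(Ax)$ with $f,g$ convex and $\nabla g$ Lipschitz continuous with a known constant, the alternating direction method of multipliers (ADMM) attains an ergodic $O(1/N^2)$ rate in $N$ iterations if its penalty parameter is decreased regularly. The known rules change the penalty on the order of $N$ times, and each change may cost a matrix factorization. We determine how many changes are needed by the unmodified ADMM when its output is a convex combination of the iterates. Among predetermined penalty sequences with at most $k$ changes, the best worst-case objective error is of order $N^{-(2-2^{-k})}$, with absolute constants in both the upper and the lower bound. Up to a logarithmic factor, the lower bound holds on a single problem for all such sequences, so it covers adaptive rules too. Hence $\log_2\log_2N+O(1)$ changes are necessary and sufficient for the $O(1/N^2)$ rate at a given horizon $N$. A predetermined sequence that has this rate at all horizons needs on the order of $\log N$ changes, and this many suffice.

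**Keywords.** Convex programming, Alternating direction method of multipliers, Penalty parameter, Convergence rate, Lower bound

## 1 Introduction

Many models in imaging and statistics have the form

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+g(Ax),\tag{1.1}$$

where $f$ is convex and $g$ is convex with an $L$-Lipschitz gradient. A standard solver is the alternating direction method of multipliers (ADMM) [8, 9]. With penalty parameters $\sigma_n>0$ and an optional proximal matrix $Q\succeq0$, it reads

$$\begin{cases}
x_{n+1}=\operatorname*{argmin}_x\big\{f(x)+\frac{\sigma_n}2\|Ax-y_n+\frac{\lambda_n}{\sigma_n}\|^2+\frac{\sigma_n}2\|x-x_n\|_Q^2\big\},\\[2pt]
y_{n+1}=\operatorname*{argmin}_y\big\{g(y)+\frac{\sigma_n}2\|Ax_{n+1}-y+\frac{\lambda_n}{\sigma_n}\|^2\big\},\\[2pt]
\lambda_{n+1}=\lambda_n+\sigma_n(Ax_{n+1}-y_{n+1}).
\end{cases}\tag{1.2}$$

A constant penalty gives an ergodic $O(1/n)$ rate [11]. Tian and Yuan [20] adapted a step size rule of Chambolle and Pock [5] to (1.2). They keep the penalty fixed for $\kappa$ iterations at a time and then update it by

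$$\tilde\sigma_{s+1}=\frac{\tilde\sigma_s}{\sqrt{1+\gamma\tilde\sigma_s}},\qquad \gamma:=1/L.\tag{1.3}$$

They obtain an ergodic $O(\kappa/n^2)$ rate and the estimate $\|\lambda_n-\lambda^*\|^2=O(\kappa^2/n^2)$. In these bounds, changing the penalty $\kappa$ times less often costs at least a factor $\kappa$.

The frequency $\kappa$ matters for the work per iteration. In the LASSO model tested in [20], the $y$-subproblem is a linear system with the matrix $\sigma_nI+D^TD$. Its Cholesky factorization can be reused only while $\sigma_n$ stays fixed [2], and practical solvers limit penalty updates for this reason [18]. This suggests the following question.

*What is the best worst-case rate of (1.2) if the penalty may change only $k$ times, and how many changes does the $O(1/n^2)$ rate need?*

In the literature, rules of the type (1.3) also appear in [3, 7, 19, 21], mostly for the dual situation of a strongly convex block. They limit each change by the contraction gained in one iteration. Under (1.3), for instance, one change increases $1/\sigma$ by at most $\gamma/2$. It therefore takes on the order of $N$ changes to go from $\sigma=L$ to $\sigma=L/N$. We are not aware of a published bound for (1.2) with a sublinear number of changes and an $O(1/N^2)$ rate, or of a lower bound in terms of the number of changes.

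In this paper, we answer the question. Let $\lambda_0=\nabla g(y_0)$, let $R$ bound the initial distance to a solution, and suppose that $L$ is known. The output after $N\ge6$ iterations is a convex combination of $x_1,\dots,x_N$.

1. Among predetermined sequences with at most $k$ changes, the best worst-case value of $F-F^*$ lies between two absolute constant multiples of
$$\frac{LR^2}{N^{2-2^{-k}}}$$
(Theorems 4.1 and 5.1). Thus $0,1,2,\dots$ changes give the exponents $1,\frac32,\frac74,\dots$.
2. For each $N$ and $k$, there is one problem on which the lower bound holds for all sequences with at most $k$ changes, up to a factor $1+2^{-k}\log_2N$ (Theorem 5.2). Even for adaptive rules, the $O(1/N^2)$ rate therefore needs $\log_2\log_2N-O(1)$ changes. It is attained with $\lfloor\log_2\log_2N\rfloor$ changes.
3. For a predetermined sequence to have the $O(1/N^2)$ rate at all horizons, $\Theta(\log N)$ changes are necessary and sufficient (Theorems 4.2 and 5.3).

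The upper bounds allow general $A$ and $Q$, and the lower bounds already hold for $A=I$ and $Q=0$. The lower bounds concern the scheme (1.2) itself. They do not apply to extrapolated schemes such as [10, 15], which accelerate with a fixed parameter under additional assumptions.

The main tool for the upper bounds shows that the contraction gained in $\kappa$ iterations can be used in a single change: $\gamma$ may be replaced by $\kappa\gamma/3$ in (1.3). This requires an $O(1/\kappa)$ estimate of the squared multiplier error at the *last* iterate, for arbitrarily small penalties. For arbitrary step sizes, Davis and Yin [6] proved $o(1/\kappa)$ for the best iterate and $o(1/\sqrt\kappa)$ for the last one. The sharp last-iterate objective bounds of Liu and Hu [12] require $L/\sigma\le15/7$, whereas we need $L/\sigma$ as large as order $N$.

Our estimate adapts the suffix averaging argument of Shamir and Zhang [17] to the values of the Lagrangian. The square-root recursion behind the exponent $2-2^{-k}$ is familiar from bandit problems with few switches or batches [4, 16]. One component of our hard problems is a variant of Nesterov's chain quadratic [13].

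Section 2 presents the algorithm, and Section 3 proves its contraction property. The upper bounds are derived in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2 A Faster ADMM with Few Penalty Changes

**Assumption.** The function $f:\mathbb R^d\to(-\infty,\infty]$ is closed, proper and convex. The function $g:\mathbb R^m\to\mathbb R$ is convex, and $\nabla g$ is Lipschitz continuous with constant $L=1/\gamma$. Problem (1.1) has a solution $x^*$. Moreover, $Q\succeq0$, $A^TA+Q\succ0$ and $\lambda_0=\nabla g(y_0)$.

A closed convex constraint on $x$ can be included in $f$. We write $F^*=F(x^*)$, $y^*=Ax^*$ and $\lambda^*=\nabla g(y^*)$, so that $-A^T\lambda^*\in\partial f(x^*)$. Throughout, $R$ is a number with

$$\|x_0-x^*\|_Q^2+\|y_0-y^*\|^2\le R^2 .$$

The *number of changes* in $N$ iterations is the number of indices $1\le n<N$ with $\sigma_n\neq\sigma_{n-1}$. We use the standard inequality [1, Theorem 18.15]

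$$g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle+\frac\gamma2\|\nabla g(y')-\nabla g(y)\|^2.\tag{2.1}$$

**Algorithm 1.** Choose positive integers $\kappa_0,\kappa_1,\dots$ and positive numbers $\tilde\sigma_0,\tilde\sigma_1,\dots$ such that

$$\tilde\sigma_{s+1}\ \ge\ \frac{\tilde\sigma_s}{\sqrt{1+\kappa_s\gamma\tilde\sigma_s/3}}.\tag{2.2}$$

Let $n_0=0$ and $n_{s+1}=n_s+\kappa_s$. Run (1.2) with $\sigma_n=\tilde\sigma_s$ for $n_s\le n<n_{s+1}$. The output of the $s$-th block is

$$\bar x_s=\frac1{\kappa_s}\sum_{n=n_s+1}^{n_{s+1}}x_n .$$

The iteration is never restarted, and the averages do not enter it.

**Remark 2.1.** It suffices to analyze $Q=0$, by a lifting of the kind used in [14]. Replace $A$ by $\binom{A}{Q^{1/2}}$ and $g$ by $\hat g(y,y')=g(y)$, and start from $y'_0=Q^{1/2}x_0$ and $\lambda_0'=0$. The scheme without a proximal term then gives $y_n'=Q^{1/2}x_n$ and $\lambda'_n=0$ for all $n$, and its other components satisfy (1.2). The function $F$ and the constant $L$ are unchanged. The term $\|x_n-x^*\|_Q^2$ becomes part of the squared distance in the $y$-variable.

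## 3 Contraction

We first study $\kappa$ iterations with $Q=0$ and a constant penalty $\sigma=1/t$. The optimality conditions of the subproblems are

$$-A^T\big(\lambda_n+\sigma(y_n-y_{n-1})\big)\in\partial f(x_n),\qquad\lambda_n=\nabla g(y_n).\tag{3.1}$$

Set $\delta=\gamma/t$ and

$$\mu_n=t(\lambda_n-\lambda^*),\qquad a_n=y_n-y_{n-1},\qquad b_n=\mu_n-\mu_{n-1}=Ax_n-y_n .$$

Since $\nabla g$ is monotone, $\langle a_n,b_n\rangle\ge0$ for $n\ge1$. With the Lagrangian $\Phi(x,y;\lambda)=f(x)+g(y)+\langle\lambda,Ax-y\rangle$, define

$$\Pi_n=2t\big(\Phi(x_n,y_n;\lambda_n)-F^*\big),\qquad V_n=\|y_n-y^*\|^2+\|\mu_n\|^2 .$$

**Lemma 3.1.** *For $1\le j\le\kappa$, we have*

$$\Pi_j\le\|y_{j-1}-y^*\|^2-\|y_j-y^*\|^2-\delta\|\mu_j\|^2,\tag{3.2}$$

$$\Pi_j\ge(1+\delta)\|\mu_j\|^2-\|\mu_{j-1}\|^2,\tag{3.3}$$

$$\sum_{i=j+1}^\kappa(\Pi_j-\Pi_i)\ge\sum_{i=j+1}^\kappa\Big((1+\delta)\|\mu_j-\mu_i\|^2-\|\mu_{j-1}-\mu_i\|^2\Big).\tag{3.4}$$

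*Proof.* By (3.1) and (2.1), for $i,j\in\{1,\dots,\kappa\}$,

$$f(x_j)-f(x_i)\ge-\langle\lambda_i+a_i/t,\ y_j-y_i+b_j-b_i\rangle,$$

$$g(y_j)-g(y_i)\ge\langle\lambda_i,y_j-y_i\rangle+\tfrac\gamma2\|\lambda_j-\lambda_i\|^2.$$

Add these inequalities, add $\langle\lambda_j,b_j\rangle-\langle\lambda_i,b_i\rangle$ to both sides, and multiply by $2t$. This gives

$$\Pi_j-\Pi_i\ge2\langle\mu_j-\mu_i,b_j\rangle+2\langle a_i,\ y_i-y_j+b_i-b_j\rangle+\delta\|\mu_j-\mu_i\|^2.\tag{3.5}$$

The same derivation applies when either index stands for the solution, with $a_*=b_*=\mu_*=0$ and $\Pi_*=0$. Note also that, for every vector $p$,

$$2\langle a_i,y_i-p\rangle\ge\|y_i-p\|^2-\|y_{i-1}-p\|^2,$$

$$2\langle\mu_j-p,b_j\rangle=\|\mu_j-p\|^2-\|\mu_{j-1}-p\|^2+\|b_j\|^2 .\tag{3.6}$$

Taking $j=*$ in (3.5) yields (3.2), and taking $i=*$ yields (3.3).

Inequality (3.4) is trivial for $j=\kappa$. For $j<\kappa$, we have

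$$2\sum_{i=j+1}^\kappa\langle a_i,\ y_i-y_j+b_i-b_j\rangle\ge\|y_\kappa-y_j\|^2-2\langle y_\kappa-y_j,b_j\rangle\ge-\|b_j\|^2 .$$

Sum (3.5) over $i>j$ and use (3.6) with $p=\mu_i$. This produces at least one copy of $\|b_j\|^2$, which absorbs the negative term. □

Combining (3.2) and (3.3) gives the usual one-step contraction

$$V_{j-1}-V_j\ge2\delta\|\mu_j\|^2.\tag{3.7}$$

The next lemma shows that a fixed fraction of the contraction in a whole block can be expressed through the last multiplier.

**Lemma 3.2.** *For every $t>0$ and $\kappa\ge1$, we have*

$$V_0-V_\kappa\ge\tfrac13\kappa\delta\|\mu_\kappa\|^2.\tag{3.8}$$

*Proof.* Let $h=2/\delta$, $r_j=\kappa-j+h$ and $H_j=\sum_{i=j+1}^\kappa\Pi_i$. Define

$$D_j=h\|\mu_j\|^2+\sum_{i=j+1}^\kappa\|\mu_j-\mu_i\|^2,\qquad D'_j=h\|\mu_j\|^2+\sum_{i=j+2}^\kappa\|\mu_j-\mu_i\|^2\le D_j .$$

Adding $h$ times (3.3) to (3.4), we obtain

$$\frac{H_{j-1}}{r_{j-1}}-\frac{H_j}{r_j}=\frac{r_j\Pi_j-H_j}{r_{j-1}r_j}\ge\frac{(1+\delta)D_j-D'_{j-1}}{r_{j-1}r_j},\qquad1\le j\le\kappa .$$

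Fix $0\le l<\kappa$ and sum over $j=l+1,\dots,\kappa$. For $j<\kappa$ we have $(1+\delta)r_{j+1}\ge r_{j+1}+2=r_{j-1}$, so the terms containing $D_j$ and $D_j'$ have a nonnegative sum. Since $H_\kappa=0$ and $(1+\delta)h\ge h+1$, it follows that

$$H_l+\frac{D'_l}{r_{l+1}}\ge\frac{r_l}h\|\mu_\kappa\|^2=\Big(1+\frac\delta2(\kappa-l)\Big)\|\mu_\kappa\|^2.\tag{3.9}$$

By (3.2),

$$H_l\le\|y_l-y^*\|^2-\|y_\kappa-y^*\|^2-\delta\sum_{i=l+1}^\kappa\|\mu_i\|^2 .$$

From $\|\mu_l-\mu_i\|^2\le2\|\mu_l\|^2+2\|\mu_i\|^2$ and $1/r_{l+1}\le\delta/2$, we also get

$$\frac{D_l'}{r_{l+1}}\le\Big(1+\frac\delta2(\kappa-l)\Big)\|\mu_l\|^2+\delta\sum_{i=l+1}^\kappa\|\mu_i\|^2 .$$

Inserting both bounds into (3.9) gives

$$V_l-V_\kappa\ge\frac\delta2(\kappa-l)\big(\|\mu_\kappa\|^2-\|\mu_l\|^2\big),\tag{3.10}$$

which also holds for $l=\kappa$.

Now let $\rho=\|\mu_\kappa\|^2$. Let $l$ be the first index in $\{1,\dots,\kappa\}$ with $\|\mu_l\|^2\le\rho/5$, and let $l=\kappa$ if there is none. Then (3.7) gives $V_0-V_l\ge\frac25\delta(l-1)\rho$, and (3.10) gives $V_l-V_\kappa\ge\frac25\delta(\kappa-l)\rho$. Hence

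$$V_0-V_\kappa\ge\tfrac25\delta(\kappa-1)\rho.$$

By (3.7) we also have $V_0-V_\kappa\ge2\delta\rho$. Combining these two bounds with weights $\frac56$ and $\frac16$ proves (3.8). □

We return to general $Q$ and varying penalties, and set

$$E_n=\|x_n-x^*\|_Q^2+\|y_n-y^*\|^2+\frac1{\sigma_n^2}\|\lambda_n-\lambda^*\|^2 .$$

**Theorem 3.1.** *Under the Assumption, Algorithm 1 satisfies $E_n\le E_{n_s}\le E_0$ for $n_s\le n<n_{s+1}$. In particular, $\|\lambda_n-\lambda^*\|^2\le\sigma_n^2E_0$.*

*Proof.* By Remark 2.1 we may take $Q=0$. The relation $\lambda_{n_s}=\nabla g(y_{n_s})$ holds at the start of every block, so the lemmas apply to each block. The first inequality follows from (3.7). Condition (2.2) is equivalent to

$$\frac1{\tilde\sigma_{s+1}^2}\le\frac1{\tilde\sigma_s^2}+\frac{\kappa_s\gamma}{3\tilde\sigma_s},$$

so (3.8) gives $E_{n_{s+1}}\le E_{n_s}$. □

**Remark 3.1.** For any constant penalty $\sigma$, Lemma 3.2 gives $\|\lambda_n-\lambda^*\|^2\le3L\sigma E_0/n$.

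If $\kappa_s\equiv\kappa$ and equality holds in (2.2), then $1/\tilde\sigma_{s+1}-1/\tilde\sigma_s\to\kappa\gamma/6$. Hence $n\sigma_n\to6L$, and

$$\limsup_{n\to\infty}n^2\|\lambda_n-\lambda^*\|^2\le36L^2E_0 .$$

The factor $\kappa^2$ in the corresponding estimate of [20] is thus removed.

## 4 Worst-case Convergence Rates

We first bound the objective error of a block average.

**Lemma 4.1.** *If $\kappa_s\gamma\tilde\sigma_s\ge3$, then Algorithm 1 satisfies*

$$F(\bar x_s)-F^*\le\frac{3\tilde\sigma_sE_0}{\kappa_s}.$$

*Proof.* Take $Q=0$, number the iterates of the block from $0$ to $\kappa=\kappa_s$, and use the notation of Section 3. By Theorem 3.1, $V_0\le E_0$. Let

$$\Delta=F(\bar x_s)-F^*,\qquad\lambda=\nabla g(A\bar x_s).$$

By (3.2),

$$\begin{aligned}2t\big(\Phi(x_j,y_j;\lambda)-F^*\big)&=\Pi_j+2t^2\langle\lambda-\lambda_j,\lambda_j-\lambda_{j-1}\rangle\\
&\le\|y_{j-1}-y^*\|^2-\|y_j-y^*\|^2+t^2\big(\|\lambda_{j-1}-\lambda\|^2-\|\lambda_j-\lambda\|^2\big).\end{aligned}$$

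The function $\Phi(\cdot,\cdot;\lambda)$ is convex, and $\Phi(\bar x_s,y;\lambda)\ge F(\bar x_s)$ for every $y$ by the choice of $\lambda$. Summing over $j$ therefore gives

$$2t\kappa\Delta\le\|y_0-y^*\|^2+t^2\|\lambda_0-\lambda\|^2\le2V_0+2t^2\|\lambda-\lambda^*\|^2 .$$

From (2.1) and $-A^T\lambda^*\in\partial f(x^*)$ we have $\Delta\ge\frac\gamma2\|\lambda-\lambda^*\|^2$. Since $t\le\kappa\gamma/3$, the last term above is at most $\frac43t\kappa\Delta$. Thus $t\kappa\Delta\le3V_0$. □

Both schedules below start with $\tilde\sigma_0=L$, so that $E_0\le2R^2$.

**Theorem 4.1** (Given horizon)**.** *Let the Assumption hold, and let $N\ge6$ and $0\le k\le\log_2\log_2N$ be integers. Define*

$$\kappa_s=\lceil2^{s-k-1}N\rceil\quad(0\le s<k),\qquad\kappa_k=N-\sum_{s<k}\kappa_s,$$

$$\tilde\sigma_s=\frac L{\max\{1,\omega_s\}},\qquad\omega_s=\frac{2^{s-k}}{24}N^{1-2^{-s}}\quad(0\le s\le k).$$

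*Then Algorithm 1 performs $N$ iterations with at most $k$ changes, and*

$$F(\bar x_k)-F^*\le\frac{288\,LR^2}{N^{2-2^{-k}}}.$$

*For $k=\lfloor\log_2\log_2N\rfloor$, the right-hand side is at most $1152\,LR^2/N^2$.*

*Proof.* We have $k2^{k+1}\le2^{2k}\le2^{2^k}\le N$. Hence

$$\sum_{s<k}\kappa_s\le N/2-2^{-k-1}N+k\le N/2,$$

and so $\kappa_k\ge N/2$.

Let $\tau_s=\max\{1,\omega_s\}$, so that $\tau_0=1$. Condition (2.2) reads $\tau_{s+1}^2\le\tau_s^2+\kappa_s\tau_s/3$. It holds for $s<k$, because $\tau_s\ge1$ and

$$\omega_{s+1}^2=\tfrac13\,2^{s-k-1}N\,\omega_s\le\tfrac13\kappa_s\tau_s .$$

Finally, $\tau_k\le N/6\le\kappa_k/3$. Lemma 4.1 bounds the error by $6LR^2/(\tau_k\kappa_k)$, and $\tau_k\kappa_k\ge N^{2-2^{-k}}/48$. For $k=\lfloor\log_2\log_2N\rfloor$ we have $N^{2^{-k}}<4$. □

In particular, the bound $1152\,LR^2N^{-(2-2^{-k})}$ can be achieved with at most $k$ changes for every $k\ge0$.

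**Theorem 4.2** (All horizons)**.** *Let the Assumption hold, and let $\kappa_s=9\cdot2^s$ and $\tilde\sigma_s=2^{-s}L$. For every $N\ge9$, the first $N$ iterations of Algorithm 1 contain at most $\log_2N$ changes, and the last completed block $s$ satisfies*

$$F(\bar x_s)-F^*\le\frac{864\,LR^2}{N^2}.$$

*Proof.* Condition (2.2) holds with equality, and $\kappa_s\gamma\tilde\sigma_s=9$. We have $9(2^{s+1}-1)\le N<36\cdot2^s$. There are at most $s+1\le\log_2N$ changes, and Lemma 4.1 bounds the error by $\frac23LR^24^{-s}$. □

## 5 Lower Bounds

In this section $A=I$ and $Q=0$. We construct problems with $L=1$, $x^*=0$ and $F^*=0$. Other values of $L$ and $R$ follow by scaling: replacing $f,g,y_0,\sigma_n$ by

$$L\rho^2f(\cdot/\rho),\quad L\rho^2g(\cdot/\rho),\quad\rho y_0,\quad L\sigma_n\tag{5.1}$$

multiplies the primal iterates by $\rho$ and their objective values by $L\rho^2$. Write

$$t_n=1/\sigma_n,\qquad T_n=\sum_{i<n}t_i,\qquad\mathcal C_N=\operatorname{conv}\{x_1,\dots,x_N\}.$$

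The scheme (1.2) becomes

$$x_{n+1}=\operatorname{prox}_{t_nf}(y_n-t_n\lambda_n),\qquad y_{n+1}=\operatorname{prox}_{t_ng}(x_{n+1}+t_n\lambda_n),\qquad\lambda_{n+1}=\nabla g(y_{n+1}).$$

The idea is as follows. A small error requires a large $T_N$, and with few changes this forces a large jump of $t_n$. Such a jump converts the remaining multiplier error into a long displacement away from the solution. We first construct functions for which a displacement cannot be undone in time.

### 5.1 Two Elementary Problems

Fix $N\ge1$, $B\ge1$ and $\epsilon>0$. Each of the following two *traps* consists of functions $f_0,g_0$ on $\mathbb R^M$, a unit vector $e$ and a linear functional $\psi$. Superscripts on $w$ denote coordinates.

**Type I.** Let $M=1$, $e=1$, $\psi(w)=w$, and

$$f_0(w)=\frac\epsilon B(w-B)_+,\qquad g_0=0.$$

This trap is called *admissible* if $\epsilon T_N\le B^2$.

**Type II.** Let $M=2N+1$, $e=M^{-1/2}(1,\dots,1)$, $\psi(w)=\sqrt M\,w^M$, and

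$$f_0(w)=\frac14\sum_{i=1}^N(w^{2i}-w^{2i-1})^2,\qquad g_0(w)=\frac12\Big(w^1-\frac B{\sqrt M}\Big)_+^2+\frac14\sum_{i=1}^N(w^{2i+1}-w^{2i})^2 .$$

This trap is called *admissible* if $36\epsilon N^2\le B^2$.

In both cases $f_0$ and $g_0$ are convex, nonnegative and zero at the origin, and $\nabla g_0$ is 1-Lipschitz. At least one trap is admissible whenever

$$\epsilon\min\{T_N,36N^2\}\le B^2.\tag{5.2}$$

Given numbers $0\le U_0\le\dots\le U_N$, consider the forced iteration that starts at $z_0=U_0e$ and continues by

$$\begin{aligned}w_{n+1}&=\operatorname{prox}_{t_nf_0}\big(z_n-t_n\nabla g_0(z_n)+(U_{n+1}-U_n)e\big),\\ z_{n+1}&=\operatorname{prox}_{t_ng_0}\big(w_{n+1}+t_n\nabla g_0(z_n)\big).\end{aligned}\tag{5.3}$$

**Lemma 5.1.** *For an admissible trap and $1\le n\le N$, the following hold.*

*(a) $f_0(w)+g_0(w)\ge\epsilon$ whenever $\psi(w)\ge2B$.*

*(b) $\psi(w_n)\ge(U_n-B)_+$.*

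*(c) $\langle e,w_n\rangle\le U_n$. If $U_{n-1}\le B$, then also $\langle e,w_n\rangle\ge0$.*

*Proof.* For Type I, (a) is immediate and $z_n=w_n$. The map $\operatorname{prox}_{t_nf_0}$ preserves nonnegativity and lowers its argument by an amount in $[0,t_n\epsilon/B]$. Thus $(U_n-\epsilon T_n/B)_+\le w_n\le U_n$, which gives (b) and (c).

Consider Type II. The $M$ numbers $(w^1-B/\sqrt M)_+$ and $w^{i+1}-w^i$, $1\le i<M$, have sum at least $(\psi(w)-B)/\sqrt M$. If $\psi(w)\ge2B$, the Cauchy–Schwarz inequality gives

$$f_0(w)+g_0(w)\ge\frac{B^2}{4M^2}\ge\frac{B^2}{36N^2}\ge\epsilon.$$

The function $f_0$ couples only the pairs $(2i-1,2i)$, and $g_0$ couples only the pairs $(2i,2i+1)$. By induction, the coordinates of $w_n$ with index at least $2n+1$ equal $U_n/\sqrt M$. The same holds for the coordinates of $z_n$ with index at least $2n+2$, and $\nabla g_0(z_n)$ vanishes in those coordinates. Hence $\psi(w_n)=U_n$, which proves (b).

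Each of $w_{n+1}$ and $z_{n+1}$ has the form

$$z_n+(U_{n+1}-U_n)e-t_n\nabla f_0(w_{n+1})-t_n\nabla g_0(z),$$

with $z=z_n$ and $z=z_{n+1}$, respectively. Since $\langle e,\nabla f_0\rangle=0$ and $\langle e,\nabla g_0\rangle\ge0$, induction gives $\langle e,z_n\rangle\le U_n$ and $\langle e,w_n\rangle\le U_n$. Finally, if $U_{n-1}\le B$, then $z_i=U_ie$ and $\nabla g_0(z_i)=0$ for all $i<n$, and so $w_n=U_ne$. □

Let $P_0(\epsilon)$ denote the problem $(f,g)=(f_0,g_0)$, of either type, with $B=1$ and $y_0=3e$. On this problem the ADMM is (5.3) with $U_n\equiv3$. By (a) and (b),

$$F\ge\epsilon\ \text{ on }\mathcal C_N\quad\text{if the trap is admissible.}\tag{5.4}$$

### 5.2 The Effect of a Large Change

Let $S\ge1$ and $\theta=1/(6\sqrt S)$. For a trap of either type, define the problem $P(S,B,\epsilon)$ in the variable $x=(\eta,v,u,w)\in\mathbb R^3\times\mathbb R^M$ by

$$f(x)=\begin{cases}\epsilon u_++f_0(w),&\eta\ge\theta\big(v-u-\langle e,w\rangle\big),\\+\infty,&\text{otherwise},\end{cases}\qquad g(x)=\tfrac12\eta^2+g_0(w).$$

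The initial point is $y_0=(\theta,2,1,0)$. The origin is a solution, $F^*=0$ and $\|y_0\|^2\le6$.

The coordinates $\eta$ and $v$ store a multiplier error of size $\theta$. The coordinate $u$ keeps the objective large until $w$ has been pushed into the trap.

**Lemma 5.2.** *Let the trap be admissible and let $72\epsilon S\le1$. Suppose that $t_n=t$ for $p\le n<p+\kappa$, where $p+\kappa\le N$, and that*

$$T_p\le S,\qquad t\ge400B\sqrt S,\qquad\kappa t\ge400BS.\tag{5.5}$$

*Then, on $P(S,B,\epsilon)$, we have $F\ge\epsilon/4$ on $\mathcal C_N$. The other penalties may be arbitrary.*

*Proof.* Write $x_n=(\eta_n,v_n,u_n,w_n)$, with $v_0=2$ and $u_0=1$. The $x$-subproblem has a multiplier $\nu_n\ge0$ for its constraint, and $\nu_n=0$ unless the constraint is active at $x_{n+1}$. With $\hat f(x)=\epsilon u_++f_0(w)$,

$$x_{n+1}=\operatorname{prox}_{t_n\hat f}\big(y_n-t_n\lambda_n+\nu_n(1,-\theta,\theta,\theta e)\big).$$

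Let $U_n=\theta\sum_{i<n}\nu_i$. This sequence is nondecreasing, and the $w$-components follow (5.3) with $U_0=0$. Since $g$ does not depend on $v$ or $u$, we have $u_{n+1}=(u_n+\theta\nu_n-t_n\epsilon)_+$ and

$$v_n=2-U_n,\qquad(1+U_n-\epsilon T_n)_+\le u_n\le1+U_n.\tag{5.6}$$

The first coordinates of $y_n$ and $\lambda_n$ agree. Denote their value by $\theta q_n$, so that $q_0=1$. The two subproblems give

$$(1+t_n)\theta q_{n+1}=t_n\theta q_n+\eta_{n+1}=\theta q_n+\nu_n.\tag{5.7}$$

Solving for $\nu_n$ and summing yields

$$U_n=\frac1{36S}\Big(\sum_{i<n}t_iq_{i+1}+q_n-1\Big).\tag{5.8}$$

The constraint, (5.6) and Lemma 5.1(c) give $\eta_{n+1}\ge\theta(1-3U_{n+1})$. Therefore

$$1-q_{n+1}\le\frac{t_n(1-q_n)+3U_{n+1}}{1+t_n}.\tag{5.9}$$

*Step 1: the iterations before $p$.* We show by induction that $q_n\le2$ and $U_n\le1/12$ for $n\le p$. Suppose that this holds up to some $n<p$. If $\nu_n=0$, then $q_{n+1}=q_n/(1+t_n)\le2$. Otherwise the constraint is active. Since $U_n\le B$, Lemma 5.1(c) and (5.6) then give

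$$\eta_{n+1}=\theta\big(v_{n+1}-u_{n+1}-\langle e,w_{n+1}\rangle\big)\le2\theta,$$

and again $q_{n+1}\le2$ by (5.7). Now (5.8) gives $U_{n+1}\le(2S+1)/(36S)\le1/12$, which completes the induction. It follows from (5.9) that $1-q_n\le1/4$ for all $n\le p$.

*Step 2: the block with step $t$.* If $q_i\ge1/2$ for all $i\le n$, then (5.8) gives

$$U_n\ge\frac{T_n-1}{72S}.\tag{5.10}$$

If in addition $U_n<5B$, this implies $T_n<361BS$.

We claim that $q_n\ge1/2$ for every $n\le p+\kappa$ with $U_n<5B$. Step 1 covers $n\le p$. Let $p\le n<p+\kappa$ and $U_{n+1}<5B$, and assume the claim up to $n$. Then $(n-p)t\le T_n<361BS$. For $p\le i\le n$, (5.9) gives

$$(1-q_{i+1})_+\le(1-q_i)_++15B/t.$$

Consequently

$$1-q_{n+1}\le\frac14+\frac{15B}t\Big(\frac{361BS}t+1\Big)\le\frac14+\frac{15\cdot361}{400^2}+\frac{15}{400}<\frac12 .$$

This proves the claim. Since $T_{p+\kappa}\ge\kappa t\ge400BS$, it follows that $U_{p+\kappa}\ge5B$.

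*Step 3: the convex hull.* Let $1\le n\le N$. If $U_n<5B$, then $n<p+\kappa$ and (5.10) holds. By (5.6) and $72\epsilon S\le1$, we get $u_n\ge1-1/(72S)\ge1/2$. If $U_n\ge5B$, then $\psi(w_n)\ge4B$ by Lemma 5.1(b). Both $u_n$ and $\psi(w_n)$ are always nonnegative. Hence the linear inequality

$$2u+\frac{\psi(w)}{4B}\ge1$$

holds at every $x_n$, and so on $\mathcal C_N$. Every point of $\mathcal C_N$ therefore has $u\ge1/4$ or $\psi(w)\ge2B$. In the first case $F\ge\epsilon/4$, and in the second $F\ge\epsilon$ by Lemma 5.1(a). □

### 5.3 The Necessary Number of Changes

Fix $N\ge1$ and $k\ge0$, and set

$$G=N^{2^{-k}},\qquad c=10^{-7},\qquad\epsilon=cG/N^2 .$$

For each power of two $B$ with $2\le B\le\sqrt G$, let $W=401BN$ and

$$S_j=4^{k-j+2}W^{2-2^{1-j}},\qquad B_j=2^{k-j}B,\qquad\epsilon_j=4^{k-j}\epsilon .$$

**Lemma 5.3.** *For every sequence $\sigma_0,\dots,\sigma_{N-1}$ with at most $k$ changes, one of the following holds.*

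*(i) One of the two problems $P_0(\epsilon)$ has $F\ge\epsilon$ on $\mathcal C_N$.*

*(ii) For some such $B$ and some $0\le j\le k$, one of the two problems $P(S_j,B_j,\epsilon_j)$ has $F\ge\epsilon_j/4$ on $\mathcal C_N$.*

*Proof.* Define $\beta>0$ by $\beta^2=\epsilon\min\{T_N,36N^2\}$, so that $\beta^2\le36cG$. If $\beta\le1$, then (i) follows from (5.2) and (5.4).

Suppose $\beta>1$. Then $G>16$ and $1/\epsilon<36N^2$. Let $B$ be the power of two with $\beta\le B<2\beta$. It satisfies $B\ge2$ and $B^2\le144cG\le G$. By (5.2), one trap is admissible for each pair $(B_j,\epsilon_j)$. We need three properties of the numbers $S_j$.

First, the definition gives $S_j\ge1$ and

$$S_{j+1}=401B_jN\sqrt{S_j},\qquad0\le j\le k.\tag{5.11}$$

Second, let $0\le j\le k$ and $i=k-j$. Then $W^{2^{1-j}}\ge G^{2^{i+1}}\ge G^{i+2}\ge16^iG^2$. Hence

$$72\epsilon_jS_j\le\frac{1152\,\epsilon W^2}{G^2}=\frac{1152\cdot401^2\,cB^2}G\le1152\cdot401^2\cdot144\,c^2<1.\tag{5.12}$$

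In particular, $S_j\le1/(72\epsilon)<N^2$.

Third, since $16\cdot401^2c<1$ and $\beta^2/\epsilon\le T_N$,

$$S_{k+1}\le\frac{4W^2}G\le16\cdot401^2c\,\frac{\beta^2}\epsilon<T_N.\tag{5.13}$$

Choose $0=n_0\le n_1\le\dots\le n_{k+1}=N$ so that the penalty is constant on each range $n_j\le n<n_{j+1}$. Since $T_{n_0}=0$, (5.13) shows that some $j\le k$ satisfies

$$T_{n_j}\le S_j\qquad\text{and}\qquad T_{n_{j+1}}>S_{j+1}.$$

By (5.11) and $S_j\le N^2$, the length $\kappa$ and the step $t$ of this block satisfy

$$\kappa t>S_{j+1}-S_j\ge400B_jN\sqrt{S_j}.$$

Since $\kappa\le N$ and $\sqrt{S_j}\le N$, all conditions in (5.5) hold with $(S,B,p)=(S_j,B_j,n_j)$. Lemma 5.2 and (5.12) now give (ii). □

**Theorem 5.1** (Predetermined sequences)**.** *Let $L,R>0$, $N\ge1$ and $k\ge0$. For every sequence $\sigma_0,\dots,\sigma_{N-1}$ with at most $k$ changes, there is a problem satisfying the Assumption, with $A=I$, $Q=0$, $\|y_0-x^*\|\le R$ and $d\le2N+4$, such that*

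$$F(x)-F^*\ge10^{-9}\,\frac{LR^2}{N^{2-2^{-k}}}\qquad\text{for all }x\in\mathcal C_N .$$

*Proof.* Lemma 5.3 provides a problem with $L=1$, $\|y_0\|^2\le9$ and $F\ge\epsilon/4$ on $\mathcal C_N$. Apply the scaling (5.1) and note that $c/36>10^{-9}$. □

An adaptive rule may choose different sequences on different problems, so Theorem 5.1 does not apply to it. The next theorem does.

**Theorem 5.2** (Arbitrary rules)**.** *Let $L,R>0$, $N\ge1$ and $k\ge0$. There is one problem satisfying the Assumption, with $A=I$, $Q=0$ and $\|y_0-x^*\|\le R$, such that every penalty sequence with at most $k$ changes gives*

$$F(x)-F^*\ge\frac{10^{-9}}{1+2^{-k}\log_2N}\cdot\frac{LR^2}{N^{2-2^{-k}}}\qquad\text{for all }x\in\mathcal C_N .$$

*Consequently, let $N\ge2$ and $C\ge1$. Suppose that a rule for choosing the penalties makes at most $k$ changes and guarantees a point of $\mathcal C_N$ with error at most $CLR^2/N^2$ on all such problems. Then*

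$$k\ge\log_2\log_2N-1-\log_2\log_2(2\cdot10^9C).$$

*Proof.* Take the direct sum of the two problems $P_0(\epsilon)$ and all the problems $P(S_j,B_j,\epsilon_j)$, over both types and all allowed $B$ and $j$. Scale each $P(S_j,B_j,\epsilon_j)$ as in (5.1), with $L=1$ and $\rho=2^{j-k}$.

The iteration decouples over the summands, and their objectives are nonnegative. By Lemma 5.3, every sequence with at most $k$ changes has $F\ge\epsilon/4$ on $\mathcal C_N$. There are at most $\frac12\log_2G$ values of $B$, so

$$\|y_0\|^2\le18+\log_2G\sum_{j=0}^k6\cdot4^{j-k}\le18(1+\log_2G).$$

Scaling proves the first assertion, because $c/72>10^{-9}$.

The guarantee in the second assertion implies $G/(1+\log_2G)\le10^9C$. Since $1+\log_2G\le2\sqrt G$, we get $\sqrt G\le2\cdot10^9C$. Taking logarithms twice completes the proof. □

Finally, we show that the number of changes in Theorem 4.2 has the right order.

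**Theorem 5.3** (All horizons)**.** *Fix $L$, and let $\{\sigma_n\}$ be a predetermined infinite sequence with $k(N)$ changes in its first $N$ terms. Suppose there are $C$ and $N_0$ with the following property: for every $N\ge N_0$ and every problem satisfying the Assumption with $A=I$ and $Q=0$, the set $\mathcal C_N$ contains a point with error at most $CLR^2/N^2$. Then*

$$\liminf_{N\to\infty}\frac{k(N)}{\log N}>0 .$$

*Proof.* Let $L=1$. Applying (5.4) with Type I and $\epsilon=1/T_N$ gives $T_N\ge N^2/(9C)$ for $N\ge N_0$. Hence there is $\alpha>0$ such that $T_n\ge\alpha n^2$ for all $n\ge1$.

Fix $B\ge1$ with $B^2>864C$. Consider any range $p\le n<p+\kappa$ on which $t_n=t$, and let

$$S=\max\{1,T_p\},\qquad S'=\max\{1,T_{p+\kappa}\}.$$

For large $N$, the Type II trap with $\epsilon=B^2/(36N^2)$ is admissible and $72\epsilon S\le1$. If (5.5) held, Lemma 5.2 would give $F\ge B^2/(144N^2)>6C/N^2$ on $\mathcal C_N$, contrary to the hypothesis. Therefore

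$$t<400B\sqrt S\qquad\text{or}\qquad\kappa t<400BS.$$

Since $\kappa\le\sqrt{S'/\alpha}$ and $S\le\sqrt{SS'}$, in either case

$$S'\le S+\kappa t\le\big(1+400B+400B\alpha^{-1/2}\big)\sqrt{SS'} .$$

Thus $S'\le KS$, where $K=(1+400B+400B\alpha^{-1/2})^2$. The first $N$ iterations consist of $k(N)+1$ such ranges, so

$$\alpha N^2\le T_N\le K^{k(N)+1}.$$

Taking logarithms proves the assertion. □

## 6 Conclusions

For the model (1.1) with a known Lipschitz constant, the acceleration of the ADMM does not require frequent changes of the penalty. Each additional change halves the gap between the best worst-case exponent and $2$. About $\log_2\log_2N$ changes give the full $O(1/N^2)$ rate at a given horizon, and no rule for the scheme (1.2) saves more than an additive constant in this count.

These are worst-case results. We have not optimized the constants, which are far apart, and we have not tested the schedules numerically. Two questions remain open. The first is whether the logarithmic factor in Theorem 5.2 can be removed. The second concerns the number of distinct penalty values, which is the relevant cost when old factorizations can be stored. For monotone sequences it equals the number of changes plus one, so our bounds settle that case. They do not cover sequences that switch many times among a few values.
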